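\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MS}{\mathbb{S}}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[1]{\langle {#1} \rangle}

\title[The sharp lower bound of the PCM quantization error]{The sharp lower bound of the PCM quantization error for uniform and nonuniform quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}
\parbox{11cm}{{\it Abstract}\quad
We study the error that remains in PCM quantization of frame expansions in $\R^d$ when the redundancy is unlimited. For the uniform quantizer of step $\delta$ and asymptotically equidistributed unit-norm tight frames with $d\ge3$, we find the exact leading term and prove matching upper and lower bounds at every signal of norm at least $\delta/2$. This completes the lower bound of Zhou and Xu, and corrects it for $d\equiv0,3\pmod 4$. We then allow any finite family of unit vectors in $\R^d$, $d\geq2$, any common scalar quantizer with $L$ threshold magnitudes, and any decoder which is a sum of functions of single quantized coefficients. Suppose that the signal density is radial, continuous and positive on an open ball or on $\R^d$, zero elsewhere, and has a moment of order greater than two. We prove that the least mean square error is asymptotic to an explicit constant times $L^{-(d+1)}$. The least worst-case error on the unit ball has order $L^{-(d+1)/2}$.}

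\vspace{0.3cm}
\parbox{11cm}{{\it Key words and phrases}\quad Unit-norm tight frames; PCM quantization error; Bessel functions; Panter--Dite formula; Power sums}

\vspace{0.3cm}
\parbox{11cm}{{\it AMS Subject Classification}\quad 42C15; 94A29; 33C10; 41A44}
\end{center}

\section{Introduction}

A redundant expansion of a signal has to be rounded before it can be stored, and one would like to know how much of the rounding error the redundancy can remove. Let $\F=\{e_j\}_{j=1}^N\subset\MS^{d-1}$ be a {\em unit-norm tight frame}, so that $x=\frac dN\sum_j\ip{x,e_j}e_j$ for all $x\in\R^d$. Pulse Code Modulation (PCM) applies one scalar quantizer to each coefficient. For the uniform quantizer $Q_\delta(t):=\delta\lfloor t/\delta+1/2\rfloor$, the canonical reconstruction and its error are
\begin{equation}\label{eq:can}
\tilde x_\F:=\frac dN\sum_{j=1}^NQ_\delta(\ip{x,e_j})e_j,\qquad E_\delta(x,\F):=\|x-\tilde x_\F\|.
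\end{equation}

The White Noise Hypothesis treats the rounding errors as independent and uniform, and predicts the mean square error $d^2\delta^2/(12N)$ (see \cite{Be,GVT,JWW}). Wang and Xu \cite{WX} showed that the true error need not tend to $0$ as $N\to\infty$. Melnykova and Y{\i}lmaz \cite{MY} found the same phenomenon for random frames. Call a sequence of frames $\F_m$ {\em asymptotically equidistributed} if its normalized counting measures converge weakly to the uniform probability measure $\nu$ on $\MS^{d-1}$. Unions of independent uniformly random orthonormal bases have this property almost surely. Throughout the paper,
$$
r:=\|x\|,\qquad R:=r/\delta,\qquad \epsilon:=R-\lfloor R\rfloor .
$$
The upper bound below is due to Wang and Xu, and the lower bound to Zhou and Xu.

\begin{theorem}[\cite{WX,ZX}]\label{th:old}
Let $d\ge3$ and let $\F_m$ be asymptotically equidistributed unit-norm tight frames in $\R^d$. Then $\lim_mE_\delta(x,\F_m)\le C_d\,\delta^{(d+1)/2}r^{-(d-1)/2}$. A lower bound of the same order holds for large $R$ if $d\equiv2\pmod4$ and $1/4\le\epsilon\le1/2$, or if $d\equiv1\pmod 4$ and $1/6\le\epsilon\le1/3$.
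\end{theorem}

The arXiv version of \cite{ZX} asserts these two ranges for all even and all odd $d>2$, respectively. In the other two residue classes the assertion is false; see Remark \ref{re:false}.

Theorem \ref{th:old} leaves two questions open. What is the error at the other radii? Can a better quantizer remove the lower bound? To state the answers, let $V_d:=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the unit ball and set
$$
\beta:=\frac{d-1}2,\qquad\gamma:=\frac{d+1}2,\qquad A_d:=\frac2{\pi V_d},
$$
$$
\Psi_d(t):=\sum_{k=1}^\infty\frac{(-1)^{k+1}}{k^\gamma}\cos\Big(2\pi kt-\frac{\pi\gamma}2\Big),\qquad u(R):=\pi\sqrt R\,J_{d/2}(2\pi R),
$$
where $J_{d/2}$ is the Bessel function. Put $y_0:=0$. For $n\ge1$, let $y_n$ be the point between the $n$th and $(n+1)$st positive zeros of $u$ where $|u|$ is largest.

\begin{theorem}\label{th:point}
Let $d\ge3$ and let $\F_m$ be asymptotically equidistributed unit-norm tight frames in $\R^d$. For $x\ne0$,
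\begin{equation}\label{eq:exact}
\lim_{m\to\infty}E_\delta(x,\F_m)=A_d\,|U_d(R)|\,\frac{\delta^{\frac{d+1}2}}{r^{\frac{d-1}2}},
\end{equation}
where $U_d(R):=\sum_{k\ge1}(-1)^{k+1}k^{-\gamma}u(kR)$ has the following properties.
\begin{enumerate}
\item[(i)] For all $R>0$, $|U_d(R)-\Psi_d(\epsilon)|\le d^2/(10R)$. The function $\Psi_d$ has exactly two zeros in $[0,1)$.
\item[(ii)] The set $Z_d$ of positive zeros of $U_d$ consists of exactly one point from each interval $(y_{n-1},y_n)$, $n\ge1$. All these zeros are simple.
\item[(iii)] Set $\eta_d(R):=\min\{\operatorname{dist}(R,Z_d),1/4\}$. There are $a_d,b_d>0$ such that
$$
a_d\,\eta_d(R)\le|U_d(R)|\le b_d\,\eta_d(R)\qquad\text{for all }R\ge1/2 .
$$
For $d\ge5$ and $R\ge d/2$, this holds with the constants $1$ and $11$.
\end{enumerate}
\end{theorem}

Thus the lower bound holds for large $R$ at every $\epsilon$ but two, and its best asymptotic constant is $A_d|\Psi_d(\epsilon)|$. In the range $R<1/2$ left out of (iii), the error equals $r$.

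For the second question we let the frame, the quantizer and the decoder all vary. A {\em PCM scheme of size $L$} consists of
\begin{itemize}
\item unit vectors $e_1,\dots,e_N\in\R^d$, with $N$ arbitrary;
\item thresholds $0=t_0<t_1<\dots<t_L$ and a function $Q:\R\to\R$ which is constant on each component of $\R\setminus\{0,\pm t_1,\dots,\pm t_L\}$;
\item arbitrary maps $\phi_1,\dots,\phi_N:\R\to\R^d$.
\end{itemize}
It reconstructs $x$ as
$$
\tilde x:=\sum_{j=1}^N\phi_j\big(Q(\ip{x,e_j})\big).
$$
This covers every quantizer with at most $L+1$ interval cells, every symmetric one with $2L+1$ cells, and every linear reconstruction, including all dual frames. It does not cover dithering, noise shaping or consistent reconstruction. Our main result is the following.

\begin{theorem}\label{th:main}
Let $d\ge2$ and $0<\rho\le\infty$. Let the random vector $X\in\R^d$ have density $f(\|x\|)$, where $f$ is continuous and positive on $[0,\rho)$ and zero elsewhere. Assume that $\E\|X\|^{2+\alpha}<\infty$ for some $\alpha>0$. Let $D_L$ be the infimum of $\E\|X-\tilde X\|^2$ over all PCM schemes of size $L$.
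\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:main}
\lim_{L\to\infty}L^{d+1}D_L=K_d\Big(\int_0^\rho f(t)^{\frac1{d+2}}\,dt\Big)^{d+2},\qquad K_d:=\frac{2d\,\zeta(d+1)}{\pi^2V_d}.
\end{equation}
\item[(ii)] There are odd nondecreasing quantizers with $2L+1$ levels which attain this limit with the canonical reconstruction and any asymptotically equidistributed unit-norm tight frames $\F_m$. Here $m\to\infty$ first, and then $L\to\infty$.
\item[(iii)] If $X$ is uniform on the ball of radius $\rho$, then one can use $Q_\delta$ with $\delta=\rho/L$ in {\rm(ii)}.
\end{enumerate}
\end{theorem}

So no scheme in this class improves the exponent in Theorem \ref{th:old} in mean square. For the uniform distribution on a ball, none improves even the asymptotic constant of \eqref{eq:can} with equidistributed frames. For the worst-case error, on the other hand, a nonuniform quantizer does help. The error of \eqref{eq:can} comes arbitrarily close to $\delta/2$ near the origin, whereas we have:

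\begin{corollary}\label{co:worst}
Let $d\ge2$ and $L\ge1$. The infimum of $\sup_{\|x\|\le1}\|x-\tilde x\|$ over all PCM schemes of size $L$ lies between two positive multiples of $L^{-(d+1)/2}$, with constants depending only on $d$.
\end{corollary}

Setting $d=1$ in \eqref{eq:main} gives the formula of Panter and Dite \cite{PD,BW} for a single coefficient, and our upper bound uses Bennett's companding \cite{Be}. The lower bound begins with an average over the sphere, as in the planar argument of \cite{WX}. This leads to approximation by truncated powers of exponent $\beta$ with free knots. For odd $d$ it is a weighted spline problem. Its closest predecessors are the free-knot asymptotics of Barrow and Smith \cite{BS} and the theory of monosplines of least norm \cite{Zh}. For even $d$ the problem is nonlocal, and the coefficients may have any sign and size. We treat both parities together by reducing the problem on short intervals to an inequality for power sums.

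Section 2 collects the tools. Theorem \ref{th:point} is proved in Section 3, and Theorem \ref{th:main} and its corollary in Section 4.

\section{Preliminaries}

In this section $d\ge2$. We write $\hat F(\xi):=\int F(y)e^{-i\xi y}dy$ and $c_d:=V_{d-1}/V_d$. Then
\begin{equation}\label{eq:const}
c_d\int_{-1}^1(1-t^2)^\beta dt=1,\qquad 2c_d\Gamma(\gamma)=\pi^\gamma A_d,\qquad K_d=\tfrac12\,dV_dA_d^2\,\zeta(d+1).
\end{equation}

\noindent{\bf Bessel function.} (see \cite[Chapter 10]{NIST}) Poisson's integral for $J_{d/2}$ reads
\begin{equation}\label{eq:bint}
2c_d\int_{-R}^R\Big(1-\frac{y^2}{R^2}\Big)^\beta e^{-2\pi iky}dy=A_dR^{-\beta}k^{-\gamma}u(kR),\qquad k>0,
\end{equation}
and Bessel's equation reads
\begin{equation}\label{eq:ode}
u''+4\pi^2Pu=0,\qquad P(R):=1-\frac{d^2-1}{(4\pi R)^2}.
\end{equation}
Krasikov's estimate (\cite{Kr}, quoted in \cite[Theorem 2.1]{ZX}) shows that $J_a(t)$ differs from $\sqrt{2/(\pi t)}\cos(t-\pi a/2-\pi/4)$ by at most $\frac54(a^2-\frac14)t^{-3/2}$ when $a>1/2$ and $t>0$. Hence
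\begin{equation}\label{eq:kras}
|u(R)-\cos(2\pi R-\pi\gamma/2)|\le\frac{d^2}{16R}.
\end{equation}
By McMahon's formula, the $n$th positive zero of $u$ is $\frac n2+\frac{d-1}8+o(1)$. Together with \eqref{eq:kras} this gives
\begin{equation}\label{eq:yn}
y_n=\frac n2+\frac{d+1}8+o(1),\qquad|u(y_n)|\to1 .
\end{equation}

\noindent{\bf Poisson summation.} If $F$ is even, continuous and compactly supported, and $\hat F(\xi)=O(|\xi|^{-\gamma})$, then
\begin{equation}\label{eq:poisson}
\int_\R F-\frac2L\sum_{l\ge1}F\Big(\frac{l-1/2}L\Big)=2\sum_{k\ge1}(-1)^{k+1}\hat F(2\pi kL).
\end{equation}

\noindent{\bf Oscillatory integrals.} (see \cite[\S2.8]{Er}) For $a\in C_c^\infty(\R)$ and $\xi>0$,
\begin{equation}\label{eq:erd}
\int_0^\infty y^\beta a(y)e^{i\xi y}dy=\Gamma(\gamma)e^{i\pi\gamma/2}a(0)\,\xi^{-\gamma}+O(\xi^{-\gamma-1}),
\end{equation}
uniformly for $a$ in bounded subsets of $C_c^\infty(\R)$. We need the following consequence. Let $I$ be a bounded open interval and $\theta\in C_c^\infty(I)$. Let $\Phi$ range over smooth real functions on $I$ for which $1/|\Phi'|$ and each derivative of $\Phi$ are uniformly bounded. Then, uniformly in $\Phi$ and in $0\le\tau\le2$,
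\begin{equation}\label{eq:osc}
\Big|\int(1-\tau^2y^2)_+^\beta\,\theta(y)e^{-i\xi\Phi(y)}dy\Big|\le C|\xi|^{-\gamma}.
\end{equation}
To see this, cut off neighbourhoods of small fixed size around the points $\pm1/\tau$, which are at least $1$ apart. If such a neighbourhood meets the support of $\theta$, take $|\Phi(y)-\Phi(\pm1/\tau)|$ as the variable there and apply \eqref{eq:erd}. The remaining amplitude is uniformly smooth, and we integrate by parts. For $|\xi|\le1$ the bound is trivial.

\medskip
\noindent{\bf Fractional derivative.} (see \cite[\S\S5, 7]{SKM}) For $\varphi\in C_c^\infty(0,b)$, the right-sided Liouville derivative $\mathcal D\varphi$ of order $\gamma$ has Fourier transform $(-i\xi)^\gamma\hat\varphi(\xi)$, with the principal branch. It is smooth, vanishes on $[b,\infty)$, and satisfies
\begin{equation}\label{eq:inv}
\varphi(y)=\frac1{\Gamma(\gamma)}\int(s-y)_+^\beta\,\mathcal D\varphi(s)\,ds .
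\end{equation}

\noindent{\bf Reduction to one variable.} Let $q$ be an odd step function with $q(t)=\sum_{t_l<t}h_l$ for $t>0$, where the $t_l\ge0$ form a locally finite set and $h_l\in\R$. The values at the jumps play no role. Set
\begin{equation}\label{eq:g}
g_q(r):=r-2c_d\sum_lh_l\Big(1-\frac{t_l^2}{r^2}\Big)_+^\beta .
\end{equation}

\begin{lemma}\label{le:radial}
{\rm(i)} If $\F_m$ is asymptotically equidistributed and $x\ne0$, then
$$
x-\frac d{\#\F_m}\sum_{e\in\F_m}q(\ip{x,e})e\longrightarrow g_q(r)\frac xr .
$$
{\rm(ii)} For each PCM scheme of size $L$ there is such a $q$, with the same $t_0,\dots,t_L$, for which the mean of $\|x-\tilde x\|^2$ over each sphere $\|x\|=r>0$ is at least $g_q(r)^2$.
\end{lemma}

\begin{proof}
Under $\nu$, the coordinate $z_1$ has density $\frac{d-1}dc_d(1-s^2)^{\beta-1}$ on $(-1,1)$. Integrating one jump at a time gives
$$
d\int q(rz_1)z_1\,d\nu(z)=r-g_q(r).
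$$
The function $z\mapsto q(\ip{x,z})z$ is bounded and $\nu$-almost everywhere continuous, and its integral is parallel to $x$. This proves (i).

For (ii), let $q$ be the odd part of $t\mapsto\frac1d\sum_j\ip{\phi_j(Q(t)),e_j}$, and put $x=rz$. The conditional mean of $z$ given $\ip{z,e_j}$ is $\ip{z,e_j}e_j$. Therefore
$$
\int\ip{x-\tilde x,z}\,d\nu(z)=r-d\int q(rz_1)z_1\,d\nu(z)=g_q(r),
$$
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:point}}

For $d\ge2$, set
$$
H_d(R):=R^{d-1}g_{Q_1}(R)=R^d-2c_d\sum_{l\ge1}\big(R^2-(l-\tfrac12)^2\big)_+^\beta .
$$
Set also $H_1(R):=R-\lfloor R+1/2\rfloor$ and $U_1:=\pi H_1$. Then $U_1=\Psi_1$ off $\Z+\frac12$.

\begin{lemma}\label{le:ident}
For $d\ge2$ and $R>0$,
\begin{equation}\label{eq:HU}
H_d(R)=A_dR^\beta U_d(R),\qquad|U_d(R)-\Psi_d(R)|\le\frac{d^2}{10R}.
\end{equation}
For $d\ge3$, with $R\notin\Z+\frac12$ when $d=3$,
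\begin{equation}\label{eq:rec}
H_d'=dR\,H_{d-2},\qquad U_d'=2\pi U_{d-2}-\frac\beta RU_d,\qquad\Psi_d'=2\pi\Psi_{d-2}.
\end{equation}
\end{lemma}

\begin{proof}
The identity in \eqref{eq:HU} follows from \eqref{eq:bint} and from \eqref{eq:poisson} with $L=1$ and $F(y)=(1-y^2/R^2)_+^\beta$. The inequality follows from \eqref{eq:kras}, since $\zeta(5/2)/16<1/10$. The first formula in \eqref{eq:rec} uses $(d-1)c_d=dc_{d-2}$. It implies the second because $dA_{d-2}=2\pi A_d$. The third follows by integrating the Fourier series of $\Psi_{d-2}$.
\end{proof}

\begin{lemma}\label{le:psi}
For $d\ge3$, the function $\Psi_d$ has exactly two zeros per period. Near each of them it is $C^1$ with nonzero derivative.
\end{lemma}

\begin{proof}
We show for all $d\ge1$ that two points divide $\R/\Z$ into an open arc where $\Psi_d>0$ and an open arc where $\Psi_d<0$. This is clear for $d=1$. For $d=2$ and $|t|<1/2$, Hurwitz's formula \cite[25.11.9]{NIST} shows that $\Psi_2(t)$ is a negative multiple of $\zeta(-\frac12,t+\frac12)$. The second derivative of the latter is $-\frac14\zeta(\frac32,t+\frac12)<0$. Thus $\Psi_2$ is strictly convex on $[-\frac12,\frac12]$. It is continuous and periodic with mean zero, so the claim follows.

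If the claim holds for $d-2$, then by \eqref{eq:rec} the function $\Psi_d$ increases strictly on one arc and decreases strictly on the other. Since its mean is zero, it has exactly one zero inside each arc and none at the endpoints. At these zeros $\Psi_{d-2}$ is continuous and nonzero.
\end{proof}

The next lemma locates every zero, with no assumption that $R$ is large. The Bessel series bounds the number of zeros from below, and the recursion in the dimension bounds it from above.

\begin{lemma}\label{le:zeros}
For $d\ge3$, the function $H_d$ has one simple zero in each interval $(y_{n-1},y_n)$ and no other positive zero.
\end{lemma}

\begin{proof}
We first find the sign of $H_d(y_n)$ by Sonin's method \cite[\S7.31]{Sz}. The function $u$ has a positive maximum before its first positive zero, and $P\ge0$ there by \eqref{eq:ode}. Since $P$ increases strictly, $P>0$ on $[y_1,\infty)$. On this half-line
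\begin{equation}\label{eq:sonin}
S:=u^2+\frac{u'^2}{4\pi^2P}\quad\text{satisfies}\quad S'=-\frac{P'u'^2}{4\pi^2P^2}\le0,\qquad(PS)'=P'u^2\ge0 .
\end{equation}
Hence $|u(ky_n)|\le|u(y_n)|$ for $k,n\ge1$. As $\sum_{k\ge2}k^{-\gamma}\le\zeta(2)-1<1$, the first term of $U_d(y_n)$ decides its sign. So $H_d(y_n)$ has the sign $(-1)^n$ for $n\geq 1$. Also $H_d>0$ on $(0,1/2]$.

We now prove the following by induction on $d\ge1$: there are $0=R_{d,0}<R_{d,1}<\cdots$ such that $(-1)^nH_d>0$ on $(R_{d,n},R_{d,n+1})$ and
\begin{equation}\label{eq:ind}
R_{d,n}\ge\frac n2+\frac{d-3}8-o(1).
\end{equation}
For $d=1$, take $R_{1,n}=n/2$. For $d=2$, consider the integral of the strictly concave function $\sqrt{R^2-y^2}$ over $[-R,R]$. Up to a positive factor, $H_2(R)$ is this integral minus its trapezoidal sum when $R\in\Z+\frac12$, and minus its midpoint sum when $R\in\Z$. So $H_2(R)$ is positive in the first case and negative in the second. Between consecutive points of $\{\frac12,\frac32,\dots\}$, it is a strictly convex function of $R^2$. This gives the claim with $n/2<R_{2,n}<(n+1)/2$.

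Let $d\ge3$ and assume the claim for $d-2$. By \eqref{eq:rec}, $H_d$ is strictly monotone on each $I_j:=[R_{d-2,j},R_{d-2,j+1}]$, in alternating directions, and it is positive on $I_0\setminus\{0\}$. For large $n$, \eqref{eq:yn} and \eqref{eq:ind} give
$$
R_{d-2,n+2}\ge\frac n2+\frac{d+3}8-o(1)>y_n .
$$
So the zeros of $H_d$ in $(0,y_n)$ lie in $I_1,\dots,I_{n+1}$, at most one in each. A zero inside some $I_j$ is simple. A zero at an endpoint belongs to two of these intervals and is not a sign change. If there are $n_1$ zeros of the first kind and $n_2$ of the second, then $n_1+2n_2\le n+1$. The signs found above give $n_1\ge n$ and $n_1\equiv n\pmod2$. Hence $n_1=n$ and $n_2=0$. This proves the lemma for $d$. It also gives $R_{d,n}>y_{n-1}$, which implies \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:point}]
Since $g_{Q_\delta}(r)=\delta g_{Q_1}(R)$, formula \eqref{eq:exact} follows from Lemma \ref{le:radial} and \eqref{eq:HU}. Parts (i) and (ii) follow from Lemmas \ref{le:ident}--\ref{le:zeros}.

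We turn to (iii). By Lemma \ref{le:ident}, $U_d$ is bounded and Lipschitz on $[1/2,\infty)$, which contains $Z_d$. This gives the upper bound. By Lemma \ref{le:psi}, there are $a>0$ and a periodic family of small open intervals around the zeros of $\Psi_d$ such that $|\Psi_d'|\ge2a$ on them and $|\Psi_d|\ge2a$ off them. Both $U_d-\Psi_d$ and $U_d'-\Psi_d'$ are $O(1/R)$. So for large $R$ each of these intervals contains a zero of $U_d$, with $|U_d'|\ge a$ on the intervals and $|U_d|\ge a$ off them. Hence $|U_d|\ge a\eta_d$ for large $R$. On the remaining compact range the lower bound holds because the zeros are simple and finite in number.

Finally let $d\ge5$. For $t\ge d/2-1/4\ge0.45d$ we have $P(t)>0.968$, and \eqref{eq:sonin} is valid there. The monotone functions $S$ and $PS$ tend to $1$, as one sees along $y_n$. Thus
$$
P\le PS\le u^2+\Big(\frac{u'}{2\pi}\Big)^2\le S\le\frac1P ,
$$
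so the vector $(u,u'/2\pi)$ has length between $0.98$ and $1.02$. In the series for $(U_d,U_d'/2\pi)$, the $k$th term has length at most $1.02k^{-\beta}\le1.02k^{-2}$. Since $\zeta(2)<1.645$,
\begin{equation}\label{eq:circle}
\frac14<\sqrt{U_d(t)^2+\Big(\frac{U_d'(t)}{2\pi}\Big)^2}<1.7\qquad\text{for }t\ge\frac d2-\frac14 .
\end{equation}
In particular $|U_d|<11/4$ and $|U_d'|<11$ there, and so $|U_d(R)|\le11\eta_d(R)$ for $R\ge d/2$. For the lower bound we may assume $0<|U_d(R)|<1/4$. By \eqref{eq:circle}, $|(\arcsin4U_d)'|\ge2\pi$ as long as $|U_d|<1/4$. Moving from $R$ in the direction in which $|U_d|$ decreases, we therefore meet a zero within the distance $|\arcsin4U_d(R)|/(2\pi)\le|U_d(R)|$.
\end{proof}

\begin{remark}\label{re:false}
For $d=3$, an integer $n\ge1$ and $|y|\le1/2$, direct summation gives
$$
H_3(n+y)=y^2\Big(\frac{3n}2+y\Big)-\frac n8 .
$$
This is negative at $y=1/6$ and positive at $y=1/3$. For $d\ge4$, the terms of $\Psi_d$ with $k\ge2$ contribute at most $\zeta(5/2)-1<0.35$. If $d\equiv3\pmod4$, the first term takes opposite values of modulus $1/2$ at $1/6$ and $1/3$. If $d\equiv0\pmod4$, it takes opposite values of modulus $1/\sqrt2$ at $1/4$ and $1/2$. In all these dimensions the limiting error therefore vanishes at arbitrarily large $R$ with $\epsilon$ in the range stated in \cite{ZX}. The discrepancy arises because the proof there replaces the phase $\pi\gamma/2$ by a value depending only on the parity of $d$.
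\end{remark}

\section{Proof of Theorem \ref{th:main}}

In view of Lemma \ref{le:radial}, the quantity to be minimized is
$$
M(q):=dV_d\int_0^\rho g_q(r)^2r^{d-1}f(r)\,dr .
$$
In the variable $s=r^2$, formula \eqref{eq:g} becomes a fractional integral. Set
$$
v_q(s):=\frac1{\Gamma(\gamma)}\Big(\int_0^s(s-y)^\beta\frac{dy}{2\sqrt y}-\sum_lh_l(s-t_l^2)_+^\beta\Big),\qquad w_q(s):=2\sqrt s\,v_q(s).
$$
By \eqref{eq:const}, $r^{d-1}g_q(r)=\pi^\gamma A_dv_q(r^2)$. Hence
\begin{equation}\label{eq:M}
M(q)=\int_0^{\rho^2}w_q^2\,W\,ds,\qquad W(s):=\frac{dV_d\,\pi^{d+1}A_d^2}8\cdot\frac{f(\sqrt s)}{s^{(d+2)/2}} .
\end{equation}

We need three lemmas. The first uses a Blaschke product vanishing at the nodes. This is a classical device from optimal quadrature in Hardy spaces (see, e.g., \cite{An}), and we claim no novelty for it.

\begin{lemma}\label{le:power}
Let $S_k=\sum_{j=1}^nm_jz_j^k$, where $m_j\in\mathbb C$ and $|z_j|=1$. For every $a>0$,
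$$
\sum_{k\ge1}|S_k|^2e^{-ak}\ge\frac{|S_0|^2}{e^{an}-1}.
$$
\end{lemma}

\begin{proof}
Put $\tau=e^{-a/2}$ and
$$
B(z):=\prod_{j=1}^n\frac{z-\tau z_j}{1-\tau\bar z_jz}=\sum_{k\ge0}B_kz^k .
$$
Then $|B_0|=\tau^n$, and $\sum_k|B_k|^2=1$ because $|B|=1$ on the unit circle. Also $\sum_kB_k\tau^kS_k=\sum_jm_jB(\tau z_j)=0$. By the Cauchy--Schwarz inequality, $\tau^{2n}|S_0|^2\le(1-\tau^{2n})\sum_{k\ge1}\tau^{2k}|S_k|^2$.
\end{proof}

The second lemma is the main step. It gives the sharp bound on an interval in terms of the number of thresholds in that interval, although the thresholds to its left also contribute to $v_q$. Set $\kappa:=2\zeta(d+1)/(2\pi)^{d+1}$.

\begin{lemma}\label{le:local}
Fix $b,T,p>0$ and a nonnegative $\psi\in C_c^\infty(0,b)$ such that $\sum_{j\in\Z}\psi(s+jT)\equiv1$. Let $q=q_L$ be odd step functions, where $L\to\infty$ along a sequence. Assume that $\|v_q\|_{L^2(0,b)}=O(L^{-\gamma})$ and that at most $pL$ of the points $t_l^2$ lie in the support of $\psi$. Then
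$$
\liminf_{L\to\infty}L^{d+1}\int\psi\,w_q^2\,ds\ge\kappa\,\frac{T^{d+2}}{p^{d+1}} .
$$
\end{lemma}

\begin{proof}
Implied constants below do not depend on $k$, $K$ or $L$. Put
$$
\chi(s):=2\sqrt s\,\psi(s),\qquad\omega_k:=\frac{2\pi k}T,\qquad\varphi_k(s):=\chi(s)e^{-i\omega_ks},
$$
$$
S_k:=\sum_lh_l\varphi_k(t_l^2),\qquad G_k:=\int v_q\varphi_k\,ds=\int\psi w_qe^{-i\omega_ks}ds .
$$
The hypothesis on $\psi$ gives $\hat\psi(0)=T$ and $\hat\psi(\omega_k)=0$ for $k\ne0$. By \eqref{eq:inv} and Fubini's theorem,
\begin{equation}\label{eq:dual}
\int_0^bv_q\,\mathcal D\varphi_k\,ds=\int\varphi_k(y)\frac{dy}{2\sqrt y}-S_k=\hat\psi(\omega_k)-S_k .
\end{equation}
We have $\hat\varphi_k(\xi)=\hat\chi(\xi+\omega_k)$ and, for $k\ge1$,
$$
|(-i\xi)^\gamma-(i\omega_k)^\gamma|\le\gamma\,|\xi+\omega_k|\,(\omega_k+|\xi+\omega_k|)^{\gamma-1}.
$$
Since $\hat\chi$ decays rapidly, Plancherel's theorem shows that $\mathcal D\varphi_k-(i\omega_k)^\gamma\varphi_k$ has $L^2$ norm $O(k^{\gamma-1})$. Substituting in \eqref{eq:dual}, we obtain
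\begin{equation}\label{eq:Sk}
S_0=T+O(L^{-\gamma}),\qquad S_k=-(i\omega_k)^\gamma G_k+O(k^{\gamma-1}L^{-\gamma})\quad(k\ge1).
\end{equation}
As $G_k=O(L^{-\gamma})$, we also have $S_k=O(k^\gamma L^{-\gamma})$ for $k\ge1$.

The remainder in \eqref{eq:Sk} is small enough only for large $k$, so we have to discard the low frequencies. After adding zero terms, Lemma \ref{le:power} applies to $S_k$ with $n=\lceil pL\rceil$. Multiply its conclusion by $a^d/d!$ and integrate over $0<a<L^{-1/2}$. This is a truncated form of the usual representation of a power as a mixture of exponentials (compare \cite{CK}). Since
$$
\frac1{d!}\int_0^{L^{-1/2}}a^de^{-ak}da\le\min\{k^{-2\gamma},L^{-\gamma}\},
$$
we find for every fixed $K\geq1$ that
$$
L^{-\gamma}\sum_{k=1}^K|S_k|^2+\sum_{k>K}\frac{|S_k|^2}{k^{2\gamma}}\ge\frac{|S_0|^2}{n^{2\gamma}}\cdot\frac1{d!}\int_0^{n/\sqrt L}\frac{a^d\,da}{e^a-1}.
$$
The first term is $o(L^{-2\gamma})$, and the integral tends to $d!\,\zeta(d+1)$. Therefore
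\begin{equation}\label{eq:high}
\liminf_{L\to\infty}L^{2\gamma}\sum_{k>K}\frac{|S_k|^2}{k^{2\gamma}}\ge\frac{T^2\zeta(d+1)}{p^{2\gamma}} .
\end{equation}
By \eqref{eq:Sk} and the triangle inequality in $\ell_2$,
$$
\Big(\sum_{k\ge1}|G_k|^2\Big)^{1/2}\ge\Big(\frac T{2\pi}\Big)^\gamma\Big(\sum_{k>K}\frac{|S_k|^2}{k^{2\gamma}}\Big)^{1/2}-O(K^{-1/2}L^{-\gamma}).
$$
Use \eqref{eq:high} and then let $K\to\infty$. This gives
\begin{equation}\label{eq:Gk}
\liminf_{L\to\infty}L^{d+1}\sum_{k\ge1}|G_k|^2\ge\frac\kappa2\cdot\frac{T^{d+3}}{p^{d+1}} .
\end{equation}

Finally, the real $T$-periodic function $\Pi(s):=\sum_j(\psi w_q)(s+jT)$ has the Fourier coefficients $G_k/T$. By Jensen's inequality, $\Pi(s)^2\le\sum_j(\psi w_q^2)(s+jT)$. Hence
$$
\int\psi w_q^2\,ds\ge\int_0^T\Pi^2\,ds\ge\frac2T\sum_{k\ge1}|G_k|^2,
$$
and the lemma follows from \eqref{eq:Gk}.
\end{proof}

The third lemma supplies the quantizers. Put $\mu:=\alpha/(d+1)$. Call $\lambda$ {\em admissible} if it is smooth, even and positive on $\R$, if $\int_0^\infty\lambda=1$, and if $\lambda(t)=c|t|^{-1-\mu}$ for $|t|\ge r_0$, with some $c,r_0>0$. Set $\Lambda(t):=\int_0^t\lambda$. Let $Q_{\lambda,L}$ be the odd nondecreasing step function given by
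\begin{equation}\label{eq:comp}
t_l=\Lambda^{-1}\Big(\frac{l-1/2}L\Big),\qquad h_l=\frac1{L\lambda(t_l)},\qquad l=1,\dots,L .
\end{equation}

\begin{lemma}\label{le:comp}
For every admissible $\lambda$,
$$
\lim_{L\to\infty}L^{d+1}M(Q_{\lambda,L})=K_d\int_0^\rho\frac{f(t)}{\lambda(t)^{d+1}}\,dt<\infty .
$$
\end{lemma}

\begin{proof}
Write $g:=g_{Q_{\lambda,L}}$. For $r>0$, define $F_r(\Lambda(t)):=(1-t^2/r^2)_+^\beta/\lambda(t)$, and let $F_r=0$ outside $(-1,1)$. Then
$$
\hat F_r(\xi)=\int_{-r}^r\Big(1-\frac{t^2}{r^2}\Big)^\beta e^{-i\xi\Lambda(t)}dt .
$$
We claim that, with $C$ independent of $r$ and $\xi$,
\begin{equation}\label{eq:dom}
|\hat F_r(\xi)|\le C\,\Omega(r)\,|\xi|^{-\gamma},\qquad\Omega(r):=\begin{cases}r^{-\beta},&r\le r_0,\\ r^{1+\mu\gamma},&r>r_0.\end{cases}
\end{equation}
For $r\le r_0$, substitute $t=ry$ and apply \eqref{eq:osc} with $\Phi(y)=\Lambda(ry)/r$ and frequency $r\xi$. For $r>r_0$, take an even smooth $\theta_0$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\theta(y):=\theta_0(y)-\theta_0(2y)$ and insert
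$$
1=\theta_0(t/r_0)+\sum_{j\ge1}\theta(t/r_j),\qquad r_j:=2^jr_0 .
$$
The first piece is $O(|\xi|^{-\gamma})$ by \eqref{eq:osc}. Of the others, only those with $r_j\le2r$ contribute. On the support of $\theta$ we have $\Lambda(r_jy)=\pm(1-c\mu^{-1}r_j^{-\mu}|y|^{-\mu})$. Apply \eqref{eq:osc} on each half-line, with $\Phi(y)=|y|^{-\mu}$ and $\tau=r_j/r$. It bounds the $j$th piece by $Cr_j^{1+\mu\gamma}|\xi|^{-\gamma}$. Summation over $j$ proves \eqref{eq:dom}.

Since $c_d\int F_r=r$, formulas \eqref{eq:g} and \eqref{eq:poisson} now give
\begin{equation}\label{eq:gser}
g(r)=2c_d\sum_{k\ge1}(-1)^{k+1}\hat F_r(2\pi kL).
\end{equation}
Fix $r$. The even function $F_r$ is smooth except at $\pm\Lambda(r)$. Near $\Lambda(r)$ it equals $(\Lambda(r)-y)_+^\beta$ times a smooth function, whose value at $\Lambda(r)$ is $(2/r)^\beta\lambda(r)^{-\gamma}$. By \eqref{eq:erd}, as $\xi\to+\infty$,
$$
\hat F_r(\xi)=\frac{2^\gamma\Gamma(\gamma)}{r^\beta(\lambda(r)\xi)^\gamma}\cos\Big(\xi\Lambda(r)-\frac{\pi\gamma}2\Big)+O_r(\xi^{-\gamma-1}).
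$$
With \eqref{eq:gser} and \eqref{eq:const} this yields
\begin{equation}\label{eq:profile}
L^\gamma g(r)-A_d\,r^{-\beta}\lambda(r)^{-\gamma}\,\Psi_d(L\Lambda(r))\longrightarrow0 .
\end{equation}

Both terms in \eqref{eq:profile} are $O(\Omega(r))$, uniformly in $L$. The function $\Omega^2r^{d-1}f$ is integrable, because $f$ is bounded near $0$ and $2\mu\gamma=\alpha$. So \eqref{eq:profile} also holds in $L^2(r^{d-1}f\,dr)$, the function $f\lambda^{-d-1}$ is integrable, and
$$
L^{d+1}M(Q_{\lambda,L})=dV_dA_d^2\int_0^\rho\frac{f(r)}{\lambda(r)^{d+1}}\,\Psi_d(L\Lambda(r))^2\,dr+o(1).
$$
Substitute $y=\Lambda(r)$. The bounded functions $\Psi_d(Ly)^2$ converge weak-$*$ to their mean value $\zeta(d+1)/2$. The lemma now follows from \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $I_f:=\int_0^\rho f^{1/(d+2)}$. It is finite by H\"older's inequality, since both $(1+t)^{d+1+\alpha}f(t)$ and $(1+t)^{-1-\mu}$ are integrable on $(0,\infty)$.

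We begin with the lower bound. By Lemma \ref{le:radial}(ii), it suffices to consider odd step functions $q_L$ with at most $L$ positive jump points, such that $L^{d+1}M(q_L)$ has a finite limit $M_*$ along a sequence, and to show that $M_*\ge K_dI_f^{d+2}$. For each $b<\rho^2$, the weight $4sW(s)$ is bounded below by a positive constant on $(0,b)$. So \eqref{eq:M} gives $\|v_{q_L}\|_{L^2(0,b)}=O(L^{-\gamma})$.

Take finitely many disjoint compact intervals $I_j\subset(0,\rho^2)$ of positive length, and put $W_j:=\min_{I_j}W>0$. Along a subsequence, the number of points $t_l^2$ in $I_j$, divided by $L$, tends to some $p_j\ge0$, and $\sum_jp_j\le1$. Let $0<T<|I_j|$ and $p>p_j$. By mollifying the indicator function of an interval of length $T$, we get a function $0\le\psi\le1$ which is supported in $I_j$ and satisfies the hypothesis of Lemma \ref{le:local}. Apply that lemma, and let $T\to|I_j|$ and $p\to p_j$. Since $M_*$ is finite, each $p_j$ is positive, and
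$$
M_*\ge\kappa\sum_j\frac{W_j|I_j|^{d+2}}{p_j^{d+1}}\ge\kappa\Big(\sum_jW_j^{\frac1{d+2}}|I_j|\Big)^{d+2},
$$
where the second step is H\"older's inequality. As $W$ is continuous, the supremum over all families of intervals gives
$$
M_*\ge\kappa\Big(\int_0^{\rho^2}W^{\frac1{d+2}}ds\Big)^{d+2}=\kappa\,\frac{dV_d\,\pi^{d+1}A_d^2}8\,(2I_f)^{d+2}=K_dI_f^{d+2}.
$$

For the upper bound, use $Q_{\lambda,L}$ with the frames $\F_m$ and the canonical reconstruction. By Lemma \ref{le:radial}(i) and dominated convergence, the mean square error tends to $M(Q_{\lambda,L})$ as $m\to\infty$. In particular $D_L\le M(Q_{\lambda,L})$. Fix one admissible $\lambda_0$. Choose probability densities $\lambda_n\in C_c^\infty(0,\infty)$, $n\geq1$, which converge almost everywhere to $f^{1/(d+2)}/I_f$, and extend them evenly. For $0<a<1$, the function $(1-a)\lambda_n+a\lambda_0$ is admissible. Dominated convergence, with the majorant $f\cdot(a\lambda_0)^{-d-1}$, gives
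$$
\lim_{n\to\infty}\int_0^\rho\frac{f}{((1-a)\lambda_n+a\lambda_0)^{d+1}}\le\frac{I_f^{d+2}}{(1-a)^{d+1}} .
$$
Let $a\to0$. Lemma \ref{le:comp} and a diagonal choice of $\lambda$ complete the proof of (i) and (ii).

In (iii), the quantizer $Q_\delta$ has $L$ positive thresholds below $\rho$, and $f$ is constant on $[0,\rho)$. Since $U_d$ is bounded, \eqref{eq:HU} gives
$$
L^{d+1}M(Q_\delta)=dV_dA_d^2\,\rho^{d+1}f(0)\int_0^\rho U_d(r/\delta)^2dr\longrightarrow K_d\,\rho^{d+2}f(0)=K_dI_f^{d+2}.
$$
This is the value in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:worst}]
For large $L$, the lower bound follows from Theorem \ref{th:main} with $X$ uniform on the unit ball. It extends to all $L$ because the infimum is nonincreasing in $L$.

For the upper bound, define $Q$ by \eqref{eq:comp} with $\Lambda(t)=t^{1/\gamma}$ and $\lambda=\Lambda'$ on $(0,1]$. For $0<r\le1$, the function $F_r$ from the proof of Lemma \ref{le:comp} becomes
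$$
F_r(y)=\gamma|y|^\beta\big(1-|y|^{d+1}/r^2\big)_+^\beta,\qquad\text{so that}\qquad\hat F_r(\xi)=r\hat F_1(r^{1/\gamma}\xi).
$$
Applying \eqref{eq:erd} at both ends of $[0,1]$ gives $|\hat F_1(\xi)|\le C|\xi|^{-\gamma}$. Hence $|\hat F_r(\xi)|\le C|\xi|^{-\gamma}$ with the same $C$. Thus \eqref{eq:gser} holds and shows that $|g_Q(r)|\le C'L^{-\gamma}$ for all $0<r\le1$.

It remains to pass to a finite frame. For every $x$ in the closed unit ball, including $x=0$, the function $Q$ is constant near $\ip{x,z}$ for $\nu$-almost every $z$. So if $x_m\to x$, weak convergence shows that the canonical reconstruction of $x_m$ from $\F_m$ tends to $d\int Q(\ip{x,z})z\,d\nu(z)$. This limit is continuous in $x$. By compactness, the convergence in Lemma \ref{le:radial}(i) is uniform on the ball, and we take $m$ large.
\end{proof}

\begin{remark}
For even $d$, the positivity of $f$ near the origin cannot be dropped from Theorem \ref{th:main}. Suppose that $f$ is supported in $[a,b]$ with $a>0$, and take $t_l^2=l\tau$ with $\tau\to0$. Divided differences of the functions $(1-t_l^2/r^2)^\beta$ converge uniformly on $[a,b]$ to $(-1)^j\binom\beta jr^{-2j}$, $0\le j\le L$. None of these coefficients vanishes, since $\beta\notin\Z$. Polynomials in $r^{-2}$ approximate $r$ on $[a,b]$ at a geometric rate. By \eqref{eq:g} and Lemma \ref{le:radial}(i), $D_L$ then decays exponentially.
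\end{remark}

\end{document}
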